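\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hp}{\widehat p}

\title{Predictive Collapse under Moment Conditioning:\\ A Proof by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning a sample on its empirical moments makes a fixed block of
observations nearly independent, with the Kullback--Leibler projection as
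their common law.  Polson and Zantedeschi quantify this on a finite
partition, by a Gaussian approximation for exact constraints and by a
separate entropy argument for moment windows.  We obtain both results from
one comparison.  Halving the tangential displacement of an empirical type
multiplies its probability by a factor exponential in the squared
displacement, and only boundedly many types have the same image.  Since
probabilities sum to one, the type is concentrated.  The probability of the
conditioning event is never estimated, and the resulting bounds have no
logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reference law and a set of moment restrictions together determine a rule
for prediction.  One draws $n$ observations from the reference law,
conditions on their empirical moments, and takes the law of $m$ of them.
The Gibbs conditioning principle says that this law approaches
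$(p^*)^{\otimes m}$, where $p^*$ is the information projection of the
reference law \citep{vcc1981,csiszar1984}.

\citet{pz2025a} give quantitative versions on a finite partition.  For
exact constraints, their Theorem~2 represents the block law as a Gaussian
mixture of product laws, and their Theorem~3 bounds its distance from
$(p^*)^{\otimes m}$.  The proof uses Stirling's formula, a cubic expansion
of the divergence, a division of the types into three regions and a lattice
quadrature.  Their Theorem~4, for moment windows of radius $\eta_n$, has a
different proof, based on type counting, Pinsker's inequality and the
sensitivity of the projection to the window.  We ask how much of this
apparatus is needed.

All three theorems follow from one calculation.  Take exact constraints,
let $w$ be the conditional law of the empirical type, and for each feasible
type $x$ let $y$ be a feasible type nearest to $(x+p^*)/2$.  The inequality
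$a!/b!\ge b^{a-b}$ gives
\[
\log\frac{w(y)}{w(x)}
\ \ge\ \frac n2\sum_j(x_j-p_j^*)\log\frac{x_j+p_j^*}{2p_j^*}-C
\ \ge\ \frac n4\|x-p^*\|^2-C .
\]
Each $y$ arises from boundedly many $x$, and the weights $w(y)$ sum to one.
Hence $\sum_xw(x)\exp(n\|x-p^*\|^2/4)$ is bounded.  For a window we halve
only the part of $x-p^*$ that does not affect the moments, and the
calculation is otherwise the same.  The outcome is the single bound
$Cm(\eta_n+n^{-1/2})$, which implies each of the original bounds.

The shortest earlier route known to us is the entropy argument of
\citet{csiszar1984}.  For exact constraints it combines superadditivity of
relative entropy, Pinsker's inequality and a method-of-types lower bound
for the conditioning event.  This gives $O\{(m\log n/n)^{1/2}\}$, which is
enough for the two exact-constraint inequalities.  It does not localize the
type at the scale $n^{-1/2}$ needed for a Gaussian limit.  For a window,
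applying it directly at $p^*$ gives $\eta_n^{1/2}$ in place of $\eta_n$, so
a further argument is required.  Halving uses none of those three tools and
has neither loss.  Sharper conditional limit theorems rest on local limit
estimates \citep{df1988,dz1996}.  Bounds allowing a tolerance are given by
\citet{og2016} and \citet{pz2025b}; the latter attribute their logarithm to
a union bound over types.  \citet{cf2026} avoid entropy by stochastic
ordering, obtaining convergence for a single sum of log-concave variables.

Several ingredients are borrowed.  The factorial inequality is standard in
the method of types \citep[proof of Theorem~11.1.3]{ct2006}.  The collision
coupling is that of \citet{df1980}, and inward rounding is used by
\citet[\S\,A5.1]{pz2025a}.  \citet{bbkm2012} remove a conditioning event by
taking ratios of probabilities.  Counting through a map of bounded
multiplicity is the combinatorial switching method, and comparison with a
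dilation underlies the tail bound of \citet{banaszczyk1993} for lattice
Gaussians.  The contribution here is the tangential halving map and the
proof built on it.

Section~\ref{sec:setup} fixes the setting, \S\,\ref{sec:main} proves the
three theorems in full, and \S\,\ref{sec:discussion} concludes.  The
Appendix proves two supplements on which those theorems do not depend.

\section{The Constrained Problem}\label{sec:setup}

\subsection{Finite-Partition Setup}

Fix a partition, or chart, with $k$ cells.  Let $q$ be the vector of
reference cell probabilities, $A=[h(1)\;\cdots\;h(k)]$ the $d\times k$
matrix of cell moments, and $\alpha\in\R^d$ the target.  We assume that the
chart is \emph{moment-adequate} in the sense of \citet{pz2025a}: every
$q_j$ is positive, the matrix $(\ind\;A^\top)$ has rank $d+1$, and $\alpha$
lies in the relative interior of the convex hull of the $h(j)$.  The last
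condition means that $Ap^0=\alpha$ for some strictly positive probability
vector $p^0$.  Nothing about the underlying sample space is used, and we
omit their chart index $r$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and logarithms and quotients
of vectors are taken coordinatewise.  The constants $C$ and $K$, and those
implied by $O(\cdot)$, depend only on $(q,A,\alpha)$.  The value of $C$ may
change between occurrences.

\subsection{Constraint Geometry}

Let $T=\{u\in\R^k:\ind^\top u=0,\ Au=0\}$ be the tangent space, of
dimension $s=k-1-d$.  By compactness and strict convexity,
$\KL(p\|q)=\sum_jp_j\log(p_j/q_j)$ has a unique minimizer $p^*$ among
probability vectors with $Ap=\alpha$.  Its least coordinate $p^*_{\min}$ is
positive, since otherwise the derivative at $p^*$ towards $p^0$ would be
$-\infty$.  Differentiating along $T$ therefore gives
\begin{equation}\label{eq:orth}
u^\top\log(p^*/q)=0,\qquad u\in T .
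\end{equation}

Every $x\in\R^k$ with $\ind^\top x=1$ has a unique decomposition
\begin{equation}\label{eq:split}
x=p^*+u+e,\qquad u\in T,\quad e\perp T .
\end{equation}
Here $\ind^\top e=0$ and $Ae=Ax-\alpha$.  Because $A$ is injective on the
subspace $\{e\perp T:\ind^\top e=0\}$,
\begin{equation}\label{eq:normal}
\|e\|\le C\|Ax-\alpha\| .
\end{equation}
Finally, let the columns of $V$ be an orthonormal basis of $T$, and let
$H=V^\top\diag(1/p^*)V$ be the reduced Hessian.  It is positive definite.

\section{Predictive Concentration}\label{sec:main}

\subsection{Predictive Representation}\label{sec:predictive}

For a tolerance $\eta_n\ge0$, put
\[
F_n=\{x\in\R^k:\ind^\top x=1,\ \|Ax-\alpha\|\le\eta_n\},
\qquad \delta_n=\eta_n+n^{-1/2}.
\]
The set $E_n$ of feasible types consists of the points of
$F_n\cap n^{-1}\Z^k$ with nonnegative coordinates.  We treat a lattice case
and a window case together:
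\begin{itemize}
\item[(L)] $\eta_n=0$, the space $T$ has a basis of integer vectors, and
$E_n\ne\varnothing$;
\item[(W)] $n\eta_n\ge\kappa$, where $\kappa=\sum_j\|h(j)\|$.
\end{itemize}
The lattice regularity assumed by \citet{pz2025a} includes rationality of
the constraint surface and existence of a feasible type, so it implies~(L).
Their window assumption $n\eta_n\to\infty$ implies~(W) for all large $n$.
Under~(W), rounding $p^*$ coordinatewise, as in Lemma~\ref{lem:round}
below, shows that $E_n\ne\varnothing$.

Let $Z_1,\ldots,Z_n$ be independent draws from $q$, conditioned on their
type $\hp$ lying in $E_n$.  Expectations refer to this conditional law,
which is exchangeable, and $\mu_{n,m}$ denotes the law of
$(Z_1,\ldots,Z_m)$.  The type has probabilities
\[
w(x)\ \propto\ \prod_{j=1}^k\frac{q_j^{\,nx_j}}{(nx_j)!},\qquad x\in E_n .
\]
For integers $a\ge0$ and $b\ge1$ we have $a!/b!\ge b^{a-b}$: the quotient
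is either a product of $a-b$ factors exceeding $b$, or the reciprocal of a
product of $b-a$ factors at most $b$.  Apply this with $a=nx_j$ and
$b=ny_j$.  The powers of $n$ cancel because $\ind^\top(x-y)=0$, leaving
\begin{equation}\label{eq:ratio}
\frac1n\log\frac{w(y)}{w(x)}\ \ge\ (x-y)^\top\log(y/q)
\end{equation}
for all $x,y\in E_n$ with $y$ strictly positive.

\subsection{Localization by Halving}\label{sec:halving}

Conditions (L) and (W) are needed only to round a point without leaving
$F_n$.

\begin{lemma}[Feasible rounding]\label{lem:round}
Under {\rm(L)} or {\rm(W)}, every $x\in F_n$ is within distance $K/n$ of a
point of $F_n\cap n^{-1}\Z^k$.
\end{lemma}

\begin{proof}
Under (L), take $x^0\in E_n$, expand $n(x-x^0)\in T$ in a fixed integer
basis, and round the coefficients to integers.

Under (W), decompose $x$ as in~\eqref{eq:split} and put
$x'=x-\kappa e/(n\eta_n)$.  Then $\|x'-x\|\le C/n$ by~\eqref{eq:normal},
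and $\|Ax'-\alpha\|\le\eta_n-\kappa/n$.  Now round each partial sum
$x'_1+\cdots+x'_j$ down to a multiple of $1/n$.  This keeps the total equal
to one and moves each coordinate by less than $1/n$, so it moves $Ax'$ by
at most $\kappa/n$.
\end{proof}

\begin{lemma}[Concentration of the type]\label{lem:halving}
Under {\rm(L)} or {\rm(W)},
\[
\Ebb\exp\bigl(n\|\hp-p^*\|^2/8\bigr)\le\exp(Cn\delta_n^2),
\qquad
\Ebb\|\hp-p^*\|^2\le C\delta_n^2 .
\]
\end{lemma}

\begin{proof}
Since $\|\hp-p^*\|^2\le2$, we may assume that $\delta_n$ is below a small
constant depending on the chart.  For $x=p^*+u+e\in E_n$, the point $x-u/2$
lies in $F_n$.  Let $y=y(x)$ be its rounding from Lemma~\ref{lem:round},
and put $c=p^*+u/2$.  Both $y$ and $c$ sum to one and,
by~\eqref{eq:normal}, lie within $O(\eta_n+1/n)$ of $(x+p^*)/2$.  Their
coordinates therefore belong to $[p^*_{\min}/4,1]$, where the logarithm is
bounded and Lipschitz.  In particular $y\in E_n$, and
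\begin{align*}
\frac1n\log\frac{w(y)}{w(x)}
&\ge \tfrac12u^\top\log(y/p^*)-C/n\\
&\ge \tfrac12u^\top\log(c/p^*)-C\eta_n\|u\|-C/n\\
&\ge \tfrac14\|u\|^2-C\eta_n\|u\|-C/n\\
&\ge \tfrac18\|x-p^*\|^2-C\delta_n^2 .
\end{align*}
The first line uses~\eqref{eq:ratio}, $x-y=u/2+O(1/n)$
and~\eqref{eq:orth}.  The second uses $y-c=O(\eta_n+1/n)$ and
$\|u\|\le\sqrt2$.  The third uses $u/2=c-p^*$ and
$(a-b)\log(a/b)\ge(a-b)^2$ for $a,b\in(0,1]$.  The last uses
$C\eta_n\|u\|\le\|u\|^2/8+2C^2\eta_n^2$ and
$\|u\|^2=\|x-p^*\|^2-\|e\|^2$.

The map $x\mapsto x-u/2$ shrinks distances by a factor of at most two.
Types with the same image $y$ are thus within $4K/n$ of one another, so
there are at most $(8K+1)^k$ of them.  Consequently
\[
\sum_{x\in E_n}w(x)\exp\bigl(n\|x-p^*\|^2/8\bigr)
\le\exp(Cn\delta_n^2)\sum_{x\in E_n}w\{y(x)\}
\le(8K+1)^k\exp(Cn\delta_n^2).
\]
As $n\delta_n^2\ge1$, this is the first assertion.  Jensen's inequality
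gives the second.
\end{proof}

\subsection{Main Results}\label{sec:results}

We prove collapse first and deduce the Gaussian representation from it.
Both proofs use the bound obtained by coupling one coordinate at a time:
for probability vectors $p$,
\begin{equation}\label{eq:product}
\|p^{\otimes m}-(p^*)^{\otimes m}\|_{\TV}
\le m\|p-p^*\|_{\TV}\le m\sqrt k\,\|p-p^*\| .
\end{equation}

\begin{theorem}[Block collapse for slices and windows]\label{thm:collapse}
On a moment-adequate chart, under {\rm(L)} or {\rm(W)} and for
$1\le m\le n$,
\[
\|\mu_{n,m}-(p^*)^{\otimes m}\|_{\TV}\le Cm\bigl(\eta_n+n^{-1/2}\bigr).
\]
\end{theorem}

\begin{proof}
Draw $m$ indices uniformly from $\{1,\ldots,n\}$, with replacement and
independently of the sample.  The labels at these indices have law
$\Ebb(\hp^{\otimes m})$.  Given that the indices are distinct, the labels
have law $\mu_{n,m}$, by exchangeability.  The two laws therefore differ by
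at most the probability of a repeated index, which is at most
$\min(1,m^2/n)\le m/\sqrt n$.  By~\eqref{eq:product} and
Lemma~\ref{lem:halving},
\[
\|\mu_{n,m}-(p^*)^{\otimes m}\|_{\TV}
\le m/\sqrt n+m\sqrt k\,\Ebb\|\hp-p^*\|\le Cm\delta_n .\qedhere
\]
\end{proof}

Let $\varphi_H$ be the density of $G\sim N(0,H^{-1})$ on $\R^s$, and put
\[
p^*(v)=p^*+Vv/\sqrt n,\qquad \rho_n=\{4\log n/\lambda_{\min}(H)\}^{1/2}.
\]
If $s=0$, the integral below means evaluation at $p^*$, and the statement
is Theorem~\ref{thm:collapse}.

\begin{theorem}[Gaussian localization]\label{thm:gauss}
On a moment-adequate chart, under {\rm(L)} and for $1\le m\le n$,
\[
\sup_{B\subseteq\{1,\ldots,k\}^m}
\left|\mu_{n,m}(B)-\int_{\|v\|\le\rho_n}
\{p^*(v)\}^{\otimes m}(B)\,\varphi_H(v)\,dv\right|\le\frac{Cm}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Only finitely many triples $(n,m,B)$ have $\rho_n/\sqrt n>p^*_{\min}$, and
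they are covered by enlarging $C$.  For all others, $p^*(v)$ is a
probability vector throughout the domain of integration.
By~\eqref{eq:product}, the integral then differs from
$(p^*)^{\otimes m}(B)$ by at most
\[
m\sqrt{k/n}\;\Ebb\|G\|+\Pbb(\|G\|>\rho_n).
\]
On the event $\|G\|>\rho_n$ we have $G^\top HG>4\log n$.  Markov's
inequality bounds its probability by
$n^{-1}\Ebb\exp(G^\top HG/4)=2^{s/2}/n$.  Theorem~\ref{thm:collapse} and
the triangle inequality complete the proof.
\end{proof}

\begin{remark}[Recovery of the original statements]\label{rem:recovery}
Up to chart constants, the bounds in Theorems~2, 3 and~4 of
\citet{pz2025a} are, respectively,
\begin{gather*}
(1+m)n^{-1/2}(\log n)^{3/2}+m^2/n,\\
m\{k\tr(H^{-1})/n\}^{1/2}+m(m-1)/n+(1+m)n^{-1/2}(\log n)^{3/2},\\
m\eta_n+m(\log n/n)^{1/2}+m^2/n .
\end{gather*}
The first bounds the quantity in Theorem~\ref{thm:gauss}.  The other two
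bound the quantity in Theorem~\ref{thm:collapse}, for exact constraints and
for windows.  Apart from the trivial case $n=1$, each is at least a
constant multiple of $m\delta_n$, so all three follow for every
$1\le m\le n$.  If $n\eta_n\to\infty$, then (W) fails for only finitely
many $n$.  As in the original proof, whose rounding step needs the same
kind of threshold, these are absorbed into the constant for the given
tolerance sequence.
\end{remark}

The proof of Theorem~\ref{thm:gauss} shows that a remainder of this size
does not by itself identify the law of the type.  \citet{pz2025a} also
describe their result as a Gaussian limit for that law.  This too follows
from Lemma~\ref{lem:halving}, which gives tightness at the correct scale.

\begin{proposition}[Gaussian limit of the mixing law]\label{prop:clt}
As $n\to\infty$ through values satisfying {\rm(L)}, the vector
$\sqrt n\,V^\top(\hp-p^*)$ converges in law to $N(0,H^{-1})$.
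\end{proposition}

The limit is identified by a second ratio of weights, with a translation in
place of halving; see the Appendix, \S\,\ref{sec:proof-clt}.

\begin{remark}[Growing blocks]\label{rem:blocks}
For large $m$, the entropy bound $O\{(m\log n/n)^{1/2}\}$ is smaller than
one linear in $m$.  Lemma~\ref{lem:halving} improves on it as well: the
factor $m$ in Theorem~\ref{thm:collapse} can be replaced by $\sqrt m$
(Appendix, \S\,\ref{sec:proof-blocks}).  Collapse therefore holds for all
$m=o(n)$ under (L), and under (W) when $\eta_n=O(n^{-1/2})$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The method of types compares every feasible type with a single one near the
optimum.  It must locate that type and pay a factor polynomial in $n$,
which becomes a logarithm in the rate.  Halving gives each type its own
comparison point, and only boundedly many types share one, so the
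polynomial factor does not arise.  The two points also have the same
moments up to $O(1/n)$.  For this reason the position of the optimum within
a window never has to be found, and exact constraints and windows need only
one proof.

As in the original theorems, the constants depend on the chart, and we
claim no uniformity under refinement.  The argument does not give the
$O(m/n)$ rate that \citet{df1988} obtain for exact sums in regular
exponential families, and it leaves open the Gaussian limit for windows.

\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\bigskip
\begin{center}{\large\bfseries Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:clt} (Gaussian Limit of the Mixing Law)}
\label{sec:proof-clt}

Related Gaussian limits appear in \citet{bbkm2012} and \citet{shah2023}.
We identify the limit through the Cameron--Martin formula for a translated
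Gaussian law.

Write $v_n(x)=\sqrt n\,V^\top(x-p^*)$ and $U_n=v_n(\hp)$.
Lemma~\ref{lem:halving} gives $\Ebb\|U_n\|^2\le C$, so it suffices to show
that every subsequential limit law $\nu$ of $U_n$ is $N(0,H^{-1})$.  Fix
$a\in\R^s$.  Rounding $\sqrt n\,Va$ in an integer basis of $T$ gives a
vector $z=\sqrt n\,Va_n\in T\cap\Z^k$ with $a_n=a+O(n^{-1/2})$.  In this
proof the implied constants may also depend on $a$ and on the bounded set
chosen next.

Let $x\in E_n$ have $v=v_n(x)$ in a fixed bounded set.  For large $n$, both
$x+z/n$ and $x-z/n$ are positive and so belong to $E_n$.  For integers
$N\asymp n$ and $b=O(\sqrt n)$, the quotient $N!/(N-b)!$ equals
$N^b\prod_{0\le i<b}(1-i/N)$ if $b\ge0$, and
$N^b\prod_{1\le i\le-b}(1+i/N)^{-1}$ if $b<0$.  In either case
$\log(1+t)=t+O(t^2)$ yields
\[
\log\frac{N!}{(N-b)!}=b\log N-\frac{b^2}{2N}+O(n^{-1/2}).
\]
Take $N=nx_j$ and $b=z_j$, sum over $j$, and use $\ind^\top z=0$
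and~\eqref{eq:orth}.  Since $x=p^*+Vv/\sqrt n$,
\begin{align*}
\log\frac{w(x-z/n)}{w(x)}
&=z^\top\log(x/p^*)-\sum_j\frac{z_j^2}{2nx_j}+O(n^{-1/2})\\
&=a^\top Hv-\tfrac12a^\top Ha+O(n^{-1/2}).
\end{align*}
For continuous $f$ of compact support and large $n$, shifting the index of
summation now gives
\begin{align*}
\Ebb f(U_n+a_n)&=\sum_{x\in E_n:\,f\{v_n(x)\}\ne0}w(x-z/n)\,f\{v_n(x)\}\\
&=\Ebb\bigl\{f(U_n)\exp(a^\top HU_n-\tfrac12a^\top Ha)\bigr\}+o(1).
\end{align*}
Pass to the limit along the subsequence, and then let $f\ge0$ increase to
one.  By monotone convergence,
\[
\int\exp(a^\top Hv)\,\nu(dv)=\exp(\tfrac12a^\top Ha),\qquad a\in\R^s .
\]
As $H$ is invertible, $\nu$ has the moment-generating function of
$N(0,H^{-1})$.\qed

\section{Proof of Remark~\ref{rem:blocks} (Growing Blocks)}
\label{sec:proof-blocks}

We replace the collision coupling by the chain-rule treatment of sampling
without replacement, in the manner of \citet{stam1978}.  If $m>n/2$, then
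$\sqrt m\,\delta_n>2^{-1/2}$ and there is nothing to prove.  Otherwise, for
$0\le i<m$, let $\hp^{(i)}$ be the type of $Z_{i+1},\ldots,Z_n$.  Given
$\hp$, its $j$th coordinate is a hypergeometric proportion with mean
$\hp_j$ and variance at most $\hp_j/(n-i)$.  Lemma~\ref{lem:halving} thus
gives
\[
\Ebb\|\hp^{(i)}-p^*\|^2\le\Ebb\|\hp-p^*\|^2+2/n\le C\delta_n^2 .
\]
Given $\hp$ and $Z_1,\ldots,Z_i$, the label $Z_{i+1}$ has law $\hp^{(i)}$.
The chain rule and convexity of relative entropy, with the bound
$\KL(p\|p^*)\le\|p-p^*\|^2/p^*_{\min}$ that follows from $\log t\le t-1$,
give
\[
\KL\{\mu_{n,m}\|(p^*)^{\otimes m}\}
\le\sum_{i=0}^{m-1}\Ebb\,\KL(\hp^{(i)}\|p^*)\le Cm\delta_n^2 .
\]
Pinsker's inequality, $2\|P-P'\|_{\TV}^2\le\KL(P\|P')$, then yields
$\|\mu_{n,m}-(p^*)^{\otimes m}\|_{\TV}\le C\sqrt m\,\delta_n$.\qed

\begin{thebibliography}{99}

\bibitem[Banaszczyk(1993)]{banaszczyk1993}
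Banaszczyk, W. (1993). New bounds in some transference theorems in the
geometry of numbers. \emph{Math. Ann.} \textbf{296}, 625--635.

\bibitem[Broman et~al.(2011)]{bbkm2012}
Broman, E., van de Brug, T., Kager, W. \& Meester, R. (2011). Stochastic
domination and weak convergence of conditioned Bernoulli random vectors.
arXiv:1109.5845.

\bibitem[Cator \& Ferrari(2026)]{cf2026}
Cator, E. \& Ferrari, P.~A. (2026). Gibbs conditioning principle for
log-concave independent random variables. \emph{Markov Process. Related
Fields} \textbf{32}, 63--77.

\bibitem[Cover \& Thomas(2006)]{ct2006}
Cover, T.~M. \& Thomas, J.~A. (2006). \emph{Elements of Information
Theory}, 2nd ed. Hoboken: Wiley.

\bibitem[Csisz\'ar(1984)]{csiszar1984}
Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} \textbf{12}, 768--793.

\bibitem[Dembo \& Zeitouni(1996)]{dz1996}
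Dembo, A. \& Zeitouni, O. (1996). Refinements of the Gibbs conditioning
principle. \emph{Probab. Theory Related Fields} \textbf{104}, 1--14.

\bibitem[Diaconis \& Freedman(1980)]{df1980}
Diaconis, P. \& Freedman, D. (1980). Finite exchangeable sequences.
\emph{Ann. Probab.} \textbf{8}, 745--764.

\bibitem[Diaconis \& Freedman(1988)]{df1988}
Diaconis, P. \& Freedman, D. (1988). Conditional limit theorems for
exponential families and finite versions of de Finetti's theorem.
\emph{J. Theoret. Probab.} \textbf{1}, 381--410.

\bibitem[Oikonomou \& Gr\"unwald(2015)]{og2016}
Oikonomou, K.~N. \& Gr\"unwald, P.~D. (2015). Explicit bounds for entropy
concentration under linear constraints. arXiv:1107.6004, version of
September 2015.

\bibitem[Polson \& Zantedeschi(2025a)]{pz2025a}
Polson, N.~G. \& Zantedeschi, D. (2025a). Bayesian prediction under moment
conditioning. arXiv:2510.20742. Numbering follows the version of July 2026.

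\bibitem[Polson \& Zantedeschi(2025b)]{pz2025b}
Polson, N.~G. \& Zantedeschi, D. (2025b). De Finetti $+$ Sanov $=$ Bayes:
exchangeable prediction under moment constraints. arXiv:2509.13283, version
of July 2026.

\bibitem[Shah(2023)]{shah2023}
Shah, A. (2023). Limits of polyhedral multinomial distributions.
arXiv:2303.15593.

\bibitem[Stam(1978)]{stam1978}
Stam, A.~J. (1978). Distance between sampling with and without replacement.
\emph{Statist. Neerlandica} \textbf{32}, 81--91.

\bibitem[van Campenhout \& Cover(1981)]{vcc1981}
van Campenhout, J.~M. \& Cover, T.~M. (1981). Maximum entropy and
conditional probability. \emph{IEEE Trans. Inform. Theory} \textbf{27},
483--489.

\end{thebibliography}

\end{document}
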